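# Depth-Two Threshold Circuits with Small Bottom Weights Correlate with a Single Gate

Claude

*Autonomous unpublished manuscript*

## Abstract

Roychowdhury, Siu, Orlitsky and Kailath showed that a threshold gate with large weights can be almost uncorrelated with all of its inputs. We ask how far this obstacle to the correlation technique extends to depth-two circuits. Under the uniform distribution on $n$ variables, we obtain: (1) a circuit of linear size, with bottom weights in $\{0,\pm1,\pm2\}$, whose output has exponentially small correlation with each of its bottom gates; (2) a lower bound showing that every threshold function of $S$ gates, each with integer weights of total magnitude at most $W$, nevertheless has correlation $(2SW)^{-O(\log n)}$ with some halfspace, whatever the top weights are; (3) a proof that correlation $2^{-\Omega(n)}$ with all halfspaces forces $SW=2^{\Omega(n)}$; (4) a construction showing that the general form of our bound, which assumes only sign-rank at most $R$ under every partition of the variables, has the optimal exponent up to a constant factor when $\log R\ge n^{\Omega(1)}$.

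## 1 Introduction

### 1.1 Background

The correlation technique proves a circuit lower bound by showing that a function $f$ is nearly orthogonal to every gate allowed in the bottom layer. Hajnal et al. [10] justified it when the top gate has small integer weights. Bruck [4] justified it for arbitrary top weights when the bottom gates are parities. Roychowdhury, Siu, Orlitsky and Kailath [15] extended Bruck's bound to orthogonal and nearly orthogonal inputs.

Theorem 6 of [15] shows that some hypothesis is needed. For even $n$, any $n$-variable function can be written as a threshold function of $2n$ inputs whose correlations with it are at most $2^{1-n}$. Those inputs, however, are built from $f$ and need not be computable by single gates. Moreover, the theorem controls only the inputs that are used, whereas in applications $f$ is nearly orthogonal to *all* gates. To defeat the technique for circuits, one would have to strengthen the theorem in both respects. We show that the first strengthening is possible, and that the two together are impossible when the bottom weights are small.

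Lower bounds with arbitrary top weights are known for particular functions, by Krause and Pudlák [13] for modular gates and by Forster et al. [6] for threshold gates with small weights. The latter proof uses Forster's theorem [5]. It yields correlation with a product of two arbitrary functions, each depending on half of the variables (see also [16]), and such a product may be very far from a single gate. Under general distributions, correlation with a single gate can fail: this follows from the separation of Goldmann, Håstad and Razborov [7]. We know of no earlier bound of our kind under the uniform distribution.

### 1.2 Framework

Boolean functions map $\{-1,1\}^n$ to $\{-1,1\}$, where $n\ge2$. Expectations over $x$ are uniform, logarithms are binary, and $C_{fg}=\mathbb E[fg]$. We call $f$ a *threshold function* of $f_1,\ldots,f_S$ if $f=\operatorname{sgn}\sum_l w_lf_l$ for some real weights. The argument of $\operatorname{sgn}$ must never vanish.

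A *halfspace* is a function $\operatorname{sgn}(a\cdot x-s)$. It is *light* if the $a_j$ are integers with $|a_j|\le\lceil\sqrt n\rceil$. A *weight-$W$ gate* is a Boolean function $h(a\cdot x)$, where $a\in\mathbb Z^n$, $\sum_j|a_j|\le W$, and $h$ is arbitrary. Majority gates and all other symmetric gates are examples with $W=n$.

Let $\Gamma(f)$ be the largest value of $|C_{fg}|$ over halfspaces $g$, and let $\Gamma_0(f)$ be the largest over light halfspaces. A *character* is a function $e^{i\theta\cdot x}$ with $\theta\in\mathbb R^n$, and

$$\gamma(f)\stackrel{\rm def}{=}\max_\theta\left|\mathbb E\,f(x)e^{i\theta\cdot x}\right|.$$

For $T\subseteq\{1,\ldots,n\}$, arrange the values of $f$ in a matrix $M_T(f)$. Its rows are indexed by the variables in $T$ and its columns by the others. Using the operator norm and a uniformly random $T$, define

$$\sigma_T(f)\stackrel{\rm def}{=}2^{-n/2}\|M_T(f)\|,\qquad \sigma(f)\stackrel{\rm def}{=}\left(\mathbb E_T\,\sigma_T(f)^2\right)^{1/2}.$$

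The *sign-rank* of a $\pm1$ matrix is the least rank of a real matrix with the same strict signs. We use two published results.

* **Forster [5].** A $p\times q$ matrix of signs with sign-rank $r$ has operator norm at least $\sqrt{pq}/r$.
* **Muroga [14].** Every halfspace has a representation whose weights and threshold are integers of magnitude $2^{O(n\log n)}$.

### 1.3 Results

In Section 2 we construct a threshold function of fewer than $8n$ halfspaces, with weights in $\{0,\pm1,\pm2\}$, whose correlation with each of them is at most $2^{3-n}$. A positive result must therefore look beyond the gates of the circuit.

Sections 3 and 4 provide a way to find a new gate. Section 3 shows that correlation with any product of one-variable functions gives correlation with a light halfspace. Section 4 obtains such a product from a lower bound on $\sigma(f)$.

In Section 5 we prove the main result. If $f$ is a threshold function of $S$ weight-$W$ gates and $R=S(W+1)+1$, then

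$$\Gamma_0(f)\ \ge\ \frac1{4n}\,R^{-C\log(2+n/\log R)},\tag{1}$$

where $C$ is an absolute constant. Thus exponentially small correlation with halfspaces does imply that $SW$ is exponential. No orthogonality and no bound on the top weights is required. This implication survives the addition of $o(n)$ bottom halfspaces with arbitrary weights.

Inequality (1) holds whenever every $M_T(f)$ has sign-rank at most $R$. In Section 6 we show that, in this generality, the logarithmic factor in the exponent is necessary for $\log R\ge n^{\Omega(1)}$, and that no bound polynomial in $nR$ is possible.

We do not determine whether (1) is tight for circuits, and we do not treat circuits in which all bottom weights are unrestricted.

## 2 Uncorrelated Input Gates

The following construction uses a variant of Beigel's ODD-MAX-BIT function [2].

**Theorem 1** For every $n\ge4$, there are $8n-22$ halfspaces with weights in $\{0,\pm1,\pm2\}$ and a threshold function $f$ of them such that $|C_{fg}|\le2^{3-n}$ for each of these halfspaces $g$.

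**Proof:** Put $m=n-3$ and name the variables $z,y_1,y_2,x_1,\ldots,x_m$. Let $r\in\{0,\ldots,m\}$ be the length of the initial run of $1$'s in $x$, and set $f=z(-1)^r$.

For $0\le k<m$, the four events of *level $k$* are

$$x_1=\cdots=x_k=1\quad\text{and}\quad x_{k+1}+s_1y_1+s_2y_2>0,\qquad s\in\{-1,1\}^2.$$

The only event of level $m$ is $r=m$. For each event $A$ and each $\zeta=\pm1$, let $g_{A,\zeta}$ equal $1$ exactly when $A$ holds and $z=\zeta$. At a level $k<m$,

$$g_{A,\zeta}=\operatorname{sgn}\bigl(2(\zeta z+x_1+\cdots+x_k-k-1)+x_{k+1}+s_1y_1+s_2y_2\bigr),$$

and at level $m$ it is a conjunction. This gives $8m+2$ halfspaces.

An input satisfies three events at each level below $r$, one at level $r$, and none above. Also $g_{A,1}-g_{A,-1}=2z\mathbf 1_A$. Giving a level-$k$ gate the weight $\zeta(-5)^k$ therefore produces the sum

$$2z\Bigl((-5)^r+3\sum_{k<r}(-5)^k\Bigr)=z\bigl(1+(-5)^r\bigr),$$

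whose sign is $f$.

Since $\mathbb Ef=0$, the correlation of $f$ with $g_{A,\zeta}$ is $\zeta\,\mathbb E[(-1)^r\mathbf 1_A]$. A geometric sum gives

$$u_j\stackrel{\rm def}{=}\mathbb E[(-1)^r\mathbf 1_{r\ge j}]=\tfrac13(-\tfrac12)^j+\tfrac23(-\tfrac12)^m.$$

At level $m$ the correlation has magnitude $2^{-m}$. At a level $k<m$,

$$\mathbb E[(-1)^r\mathbf 1_A]=\tfrac14(u_k-u_{k+1})+\tfrac34u_{k+1}=\tfrac12(-\tfrac12)^m.\qquad\square$$

This $f$ has correlation close to $1/3$ with the variable $z$, which is not one of the bottom gates.

## 3 Characters and Product Functions

We first show that halfspaces and characters detect the same functions, up to polynomial factors. The upper bound below is the usual Fourier expansion of an interval, used for a related purpose by Gopalan, Kane and Meka [8].

**Lemma 1** For every Boolean function $f$,

$$\frac{\gamma(f)}{4n}\le\Gamma_0(f)\le\Gamma(f)\le O(n\log n)\,\gamma(f).$$

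**Proof:** Let $\theta$ attain $\gamma(f)$. Adding $\pi$ to a coordinate only negates the character, so assume that $|\theta_j|\le\pi/2$. Put $q=\lceil\sqrt n\rceil$ and $\delta=\pi/(2q)$.

The angle $\theta_j$ lies between two consecutive multiples of $\delta$ in $[-\pi/2,\pi/2]$. The chord joining the corresponding points of the unit circle contains $\kappa_je^{i\theta_j}$ for some

$$\kappa_j\ge\cos(\delta/2)\ge1-\frac{\pi^2}{32n}.$$

Hence there is a random integer $a_j\in[-q,q]$ with $\mathbb E_{a_j}e^{i\delta a_jx_j}=\kappa_je^{i\theta_jx_j}$ for both values of $x_j$. Choose the $a_j$ independently. Since $\prod_j\kappa_j\ge1-\pi^2/32>2/3$, some choice satisfies

$$\left|\mathbb E\,f(x)e^{i\delta a\cdot x}\right|\ge\tfrac23\gamma(f).$$

For $|u|\le U=\pi n/2$,

$$e^{iu}=\cos U+\frac i2\int_{-U}^Ue^{is}\operatorname{sgn}(u-s)\,ds.$$

Substitute $u=\delta a\cdot x$. The constant function $1$ is a light halfspace, and so is $\operatorname{sgn}(\delta a\cdot x-s)$ for almost every $s$. Thus $\frac23\gamma(f)\le(1+U)\Gamma_0(f)$, which gives the first inequality.

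For the last inequality, use Muroga's bound to write a halfspace with integer parameters satisfying $|a\cdot x-s|<M/2$, where $M$ is even and $\log M=O(n\log n)$. Consider the function on $\mathbb Z_M$ that is $1$ on $\{0,\ldots,M/2-1\}$ and $-1$ elsewhere. It has mean zero, and its Fourier coefficient at a frequency $0<|k|\le M/2$ is $O(1/|k|)$. Evaluating it at $a\cdot x-s$ writes the halfspace as a combination of characters whose coefficients have total magnitude $O(\log M)$. □

Characters are products of one-variable functions of modulus one. The next lemma removes the condition on the modulus.

**Lemma 2** Let $\phi(x)=\prod_j\phi_j(x_j)$ be complex valued, with $\mathbb E|\phi|^2=1$. Then $\gamma(f)\ge|\mathbb E f\phi|^2$ for every Boolean $f$.

**Proof:** By continuity, assume that $\phi$ has no zeros. The function

$$G(z)=\mathbb E\left[f\,\frac{\phi}{|\phi|}\,|\phi|^z\right]$$

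is entire, and is bounded on the strip $0\le\operatorname{Re}z\le2$. When $\operatorname{Re}z=0$, the multiplier of $f$ is a product of one-variable functions of modulus one. It is therefore a character times a constant of modulus one, so $|G(z)|\le\gamma(f)$. When $\operatorname{Re}z=2$, we have $|G(z)|\le\mathbb E|\phi|^2=1$. Hadamard's three-lines theorem gives $|G(1)|\le\sqrt{\gamma(f)}$. □

## 4 From Partitions to Characters

A large value of $\sigma(f)$ says that $f$ correlates with a product of two factors, which may depend on the partition. We need a single product of $n$ factors.

**Theorem 2** There is an absolute constant $C$ such that, if $f$ is Boolean, $R\ge2$ and $\sigma(f)\ge1/R$, then

$$\gamma(f)\ge R^{-C\log(2+n/\log R)}.$$

The quantity $P$ in the proof is the acceptance probability of the product test analyzed by Harrow and Montanaro [11]. Their analysis and its refinements [17, 1] give information when $P>1/2$. The same quantity defines the swap norm of Bhangale, Khot, Liu and Minzer [3], who derive correlation with a product function after a random restriction. Our application has $P$ exponentially small in $n$, so we prove the estimate we need in full. The strategy of optimizing over an auxiliary object and then reading structure from its optimality is inspired by Gowers, Green, Manners and Tao [9].

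Let $H=(\mathbb C^2)^{\otimes n}$, with the standard inner product, and let $u=2^{-n/2}f$, a unit vector in $H$. We work with three *copies* of $H$. Their tensor product is also a product of $n$ *sites*, each equal to $\mathbb C^2\otimes\mathbb C^2\otimes\mathbb C^2$.

On one site, let $F_{ab}$ exchange copies $a$ and $b$, and let $\Lambda$ be the projection onto the symmetric tensors. Put

$$\pi_{ab}=\frac{I+F_{ab}}2,\qquad\Delta=I-\Lambda,\qquad K=I-\frac{\Delta}{16}.$$

A subscript $j$ on $\Delta$ or $K$ indicates the site. With $\mathbf K=\bigotimes_jK_j$, define

$$\Phi(v)\stackrel{\rm def}{=}\langle u\otimes v\otimes v,\ \mathbf K(u\otimes v\otimes v)\rangle.$$

Inequalities between operators refer to the positive semidefinite order.

**Lemma 3** $\Phi(u)\ge\sigma(f)^{12}$.

**Proof:** The projection $\Pi_{ab}=\pi_{ab}^{\otimes n}$ is the average, over $T$, of the operator that exchanges copies $a$ and $b$ at the sites in $T$. Hence

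$$P\stackrel{\rm def}{=}\langle u\otimes u,\Pi_{12}(u\otimes u)\rangle=\mathbb E_T\operatorname{Tr}\bigl((M_T(u)M_T(u)^*)^2\bigr)\ge\mathbb E_T\,\sigma_T(f)^4\ge\sigma(f)^4.$$

Define a Hermitian operator $Y$ on $H$ by $\langle w,Yw'\rangle=\langle w\otimes u,\Pi_{12}(w'\otimes u)\rangle$, and put $\Psi=u\otimes u\otimes u$. Contracting copies 2 and 3 gives

$$\langle\Psi,\Pi_{13}\Pi_{12}\Psi\rangle=\langle u,Y^2u\rangle\ge\langle u,Yu\rangle^2=P^2.$$

The left side equals $\langle\Pi_{13}\Psi,\Pi_{13}\Pi_{12}\Psi\rangle$, and $\|\Pi_{13}\Psi\|^2=P$. By the Cauchy–Schwarz inequality,

$$\langle\Psi,\Pi_{12}\Pi_{13}\Pi_{12}\Psi\rangle\ge P^3.$$

On one site, $3\Lambda=\pi_{12}(I+F_{13}+F_{23})$. Multiply on the right by $\pi_{12}$ and use $F_{23}=F_{12}F_{13}F_{12}$. The result is $3\Lambda=4\pi_{12}\pi_{13}\pi_{12}-\pi_{12}$, so

$$0\le\pi_{12}\pi_{13}\pi_{12}\le\tfrac14(3\Lambda+I)\le K.$$

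Taking tensor powers gives $\Pi_{12}\Pi_{13}\Pi_{12}\le\mathbf K$, and thus $\Phi(u)\ge P^3$. □

From now on, $v$ is a unit vector maximizing $\Phi$. Define the unit vector

$$\Xi=\Phi(v)^{-1/2}\,\mathbf K^{1/2}(u\otimes v\otimes v).$$

**Lemma 4** For each site $j$ there is an orthonormal basis $e_0,e_1$ of $\mathbb C^2$ with the following property. If $N_j$ is the operator that counts the copies equal to $e_1$ at site $j$, then

$$\langle\Xi,N_j\Xi\rangle\le28\,\langle\Xi,\Delta_j\Xi\rangle.$$

**Proof:** All operators without a site index act at site $j$. Let $\rho$ be the positive semidefinite $2\times2$ matrix of trace one such that $\langle v,Bv\rangle=\operatorname{Tr}(\rho B)$ for every $2\times2$ matrix $B$. Choose $e_0,e_1$ to be its eigenvectors, with $e_1$ having the eigenvalue $p\le1/2$. Put $E=e_1e_1^*$ and $L=e_0e_1^*$. Then

$$\operatorname{Tr}(\rho E)=p,\qquad\operatorname{Tr}(\rho L)=0,\qquad E^*E=L^*L=E.$$

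Write $B^{(c)}$ for $B$ acting on copy $c$, and put $B'=B^{(2)}+B^{(3)}$. Thus $N_j=E^{(1)}+E'$.

Let $\xi=K^{-1/2}\Xi$. The operator $e^{zB'}$ commutes with the factors of $\mathbf K$ at the other sites. So, for every complex $z$, maximality and homogeneity give

$$\langle e^{zB'}\xi,Ke^{zB'}\xi\rangle=\frac{\Phi(e^{zB}v)}{\Phi(v)}\le\|e^{zB}v\|^4,$$

with equality at $z=0$. Comparing the first-order terms, and then the terms in $|z|^2$ after averaging over $\arg z$, we get

$$\langle\xi,KB'\xi\rangle=2\operatorname{Tr}(\rho B),\tag{2}$$

$$\langle B'\xi,KB'\xi\rangle\le2\operatorname{Tr}(\rho B^*B)+2|\operatorname{Tr}(\rho B)|^2.\tag{3}$$

We also have

$$E'^*E'+L'^*L'=3E'-2(I-\pi_{23})\ge3E'-2\Delta.\tag{4}$$

Indeed, on copies 2 and 3, both sides of the equality have eigenvalues $0,3,1,6$ on the vectors $e_0e_0$, $e_0e_1+e_1e_0$, $e_0e_1-e_1e_0$ and $e_1e_1$, respectively.

Put $a=\langle\xi,E'\xi\rangle$ and $b=\|\Delta\xi\|^2$. Add (3) for $B=E$ and $B=L$. Using $K\ge\frac{15}{16}I$ and (4),

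$$\tfrac{15}{16}(3a-2b)\le4p+2p^2\le5p.$$

On the other hand, (2) and $E'^2\le2E'$ give

$$2p=a-\tfrac1{16}\langle\Delta\xi,E'\xi\rangle\le a+\tfrac1{16}\sqrt{2ab}\le\tfrac{33}{32}a+\tfrac1{16}b.$$

Together these yield $180a-120b\le165a+10b$. Hence $a\le9b$.

It remains to account for the first copy. Some $c\in\{2,3\}$ has $\|E^{(c)}\xi\|^2\le a/2$. Since $F_{1c}$ fixes $\Lambda\xi$, we have $\|F_{1c}\xi-\xi\|\le2\sqrt b$. Therefore

$$\|E^{(1)}\xi\|^2=\|E^{(c)}F_{1c}\xi\|^2\le(\sqrt{4.5}+2)^2b\le17b,$$

and $\langle\xi,N_j\xi\rangle\le26b$. The operator $N_j$ is invariant under permutations of the copies, so it commutes with $K$. As $K\le I$, it follows that $\langle\Xi,N_j\Xi\rangle\le26b$. Finally, $\langle\Xi,\Delta\Xi\rangle=\frac{15}{16}b$. □

**Proof of Theorem 2:** Put $J=\sum_j\Delta_j$ and $N=\sum_jN_j$. These operators commute, and $\mathbf K=(15/16)^J$. By Jensen's inequality and Lemma 3,

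$$(16/15)^{\langle\Xi,J\Xi\rangle}\le\langle\Xi,\mathbf K^{-1}\Xi\rangle=\frac1{\Phi(v)}\le R^{12}.$$

Thus $\langle\Xi,J\Xi\rangle\le192\ln R$, and Lemma 4 gives $\langle\Xi,N\Xi\rangle\le5376\ln R$.

Let $k=11000\ln R$, and let $Q$ project onto the eigenspaces of $N$ with eigenvalue at most $k$. Markov's inequality gives $\|Q\Xi\|^2\ge1/2$. Since $Q$ commutes with $\mathbf K\le I$,

$$\|Q(u\otimes v\otimes v)\|^2\ge\tfrac12\Phi(v)\ge\tfrac12R^{-12}.$$

The bases in Lemma 4 determine an orthonormal basis of product vectors $e_y\in H$, indexed by $y\in\{0,1\}^n$. If the three copies together contain at most $k$ factors $e_1$, then so does the first copy. Hence

$$\sum_{|y|\le k}|\langle e_y,u\rangle|^2\ge\tfrac12R^{-12}.$$

With $s=k/(n+k)$, the number of terms is at most $s^{-k}(1+s)^n\le\bigl(e(1+n/k)\bigr)^k$. Choose the largest term and apply Lemma 2 to $\phi=2^{n/2}\overline{e_y}$. We obtain

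$$\gamma(f)\ge\tfrac12R^{-12}\bigl(e(1+n/k)\bigr)^{-k},$$

which implies the theorem. □

Geometrically, $\mathbf K$ penalizes each site at which the three copies fail to be symmetric. Lemma 4 says that, at the optimum, they can be nearly symmetric at a site only by lying near one common direction. These directions supply the product basis.

## 5 The Correlation Technique with Arbitrary Top Weights

**Theorem 3 [Correlation Bound]** The inequality

$$\Gamma_0(f)\ge\frac1{4n}\,R^{-C\log(2+n/\log R)}$$

holds in each of the following cases:

1. $R\ge2$, and $M_T(f)$ has sign-rank at most $R$ for every $T$.
2. $f$ is a threshold function of $S\ge1$ weight-$W$ gates and $t\ge0$ arbitrary halfspaces, and $R=2^t\bigl(S(W+1)+1\bigr)$.

**Proof:** By Theorem 2 and Lemma 1, it suffices to show that $\sigma_T(f)\ge1/R$ for every $T$. In the first case this is Forster's theorem.

In the second case, fix $T$. We first make the $t$ halfspaces constant. Each has the form $\operatorname{sgn}(\alpha+\beta)$, where $\alpha$ depends on the row and $\beta$ on the column. In the current submatrix, choose medians $\alpha_0$ and $\beta_0$ among the attained values. If $\alpha_0+\beta_0>0$, keep the rows with $\alpha\ge\alpha_0$ and the columns with $\beta\ge\beta_0$. Otherwise keep those with $\alpha\le\alpha_0$ and $\beta\le\beta_0$. At least half of the rows and half of the columns survive. After $t$ steps, we have a submatrix with at least $2^{n-2t}$ entries on which all $t$ halfspaces are constant.

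We now bound the rank as in [6]. For a weight-$W$ gate, the partial sum $\sum_{j\in T}a_jx_j$ lies in $[-W,W]$ and has fixed parity. The matrix of the gate therefore has at most $W+1$ distinct rows. On our submatrix, the linear combination formed by the top gate has rank at most $S(W+1)+1$. Forster's theorem gives

$$\|M_T(f)\|\ge\frac{2^{n/2-t}}{S(W+1)+1}=\frac{2^{n/2}}R.\qquad\square$$

In particular, a circuit with polynomial size and polynomial bottom weights has correlation $n^{-O(\log n)}$ with a light halfspace. Read in the other direction, the theorem is a criterion for lower bounds.

**Corollary 1** Suppose that $|C_{fg}|\le2^{-\ell}$ for every light halfspace $g$, where $\ell\ge2\log(4n)$. If $f$ is a threshold function of $S\ge1$ weight-$W$ gates and $t$ arbitrary halfspaces, then

$$t+\log\bigl(S(W+1)+1\bigr)=\Omega\!\left(\frac{\ell}{\log(2+n/\ell)}\right).$$

In particular, if $\ell=\Omega(n)$, $t=o(n)$ and $W\ge1$, then $SW=2^{\Omega(n)}$.

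**Proof:** The left side is $\log R$. Put $\lambda=\ell/\log R$, and assume that $\lambda>1$, since otherwise there is nothing to prove. Theorem 3 gives

$$\lambda\le2C\log(2+\lambda n/\ell)\le2C\log\lambda+2C\log(2+n/\ell).$$

As $2C\log\lambda\le\lambda/2+O(1)$, we get $\lambda=O(\log(2+n/\ell))$. □

**Remark:** A character has rank one under every partition, so $\gamma(f)\le\min_T\sigma_T(f)\le\sigma(f)$. With Lemma 1 and Theorem 2, this shows that

$$\Gamma(f)\le2^{-\Omega(n)}\quad\text{if and only if}\quad\min_T\sigma_T(f)\le2^{-\Omega(n)}.$$

The correlation bound in [10] was proved by splitting the variables into two sets. The equivalence says that every bound $\Gamma(f)\le2^{-\Omega(n)}$ can be proved in that way, up to the constant in the exponent.

## 6 Tightness

We show that the logarithm in the first case of Theorem 3 is necessary. The construction uses the known fact that antisymmetric tensors are far from product tensors (see, e.g., [12]).

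**Theorem 4** Let $32\le\log R\le n/4096$, and put

$$d=\left\lfloor\min\left\{\tfrac12\log R,\ (n/\log R)^{1/3}\right\}\right\rfloor.$$

There is an $n$-variable Boolean function $f$ such that every $M_T(f)$ has sign-rank at most $R$, and

$$\Gamma(f)\le O(n\log n)\,R^{-(\log d)/16}.$$

**Proof:** The assumptions give $d\ge16$. Let $X$ be a $d\times d$ matrix in which each entry has the form $\sum_{l=0}^{d^2-1}2^lx_l$, with separate variables for different entries. Define $g=\operatorname{sgn}(\det X+\frac12)$, a function of $d^4$ variables.

Any partition of the variables writes $X=A+B$, where $A$ depends on one part and $B$ on the other. Expanding in minors,

$$\det(A+B)=\sum_{|U|=|V|}\pm\det A_{U,V}\,\det B_{U^c,V^c}.$$

Hence $\det X+\frac12$ has rank at most $\binom{2d}d+1\le4^d$ under every partition.

Let $g_0$ agree with $g$ when $X$ is nonsingular and vanish otherwise. The entries of $X$ are independent and uniform on $2^{d^2}$ integers, so the Schwartz–Zippel lemma gives $\mathbb E|g-g_0|\le d\,2^{-d^2}$.

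The function $g_0$ changes sign when the variables of two rows are exchanged. Let $\mathcal A$ be the orthogonal projection onto functions with this property, namely the signed average over the $d!$ permutations of the rows. A character $\chi$ is a product of $d$ functions $\chi_1,\ldots,\chi_d$, one for each row. Let $G$ be their Gram matrix under the uniform distribution. It is positive semidefinite with unit diagonal, so

$$|\mathbb E\,g_0\chi|^2=|\mathbb E\,g_0\,\mathcal A\chi|^2\le\mathbb E|\mathcal A\chi|^2=\frac{\det G}{d!}\le\frac1{d!}.$$

Using $d!\ge(d/e)^d$ and $d\ge16$, we get

$$\gamma(g)\le(d!)^{-1/2}+d\,2^{-d^2}\le d^{-d/4}.$$

Let $f$ be the product of $r=\lfloor\log R/(2d)\rfloor$ copies of $g$ on disjoint variables. This uses $rd^4\le n$ variables, and $f$ ignores the rest. Ranks multiply under tensor products, so every $M_T(f)$ has sign-rank at most $4^{dr}\le R$. Correlation with a character factors over the copies and the unused variables. Since $r\ge\log R/(4d)$,

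$$\gamma(f)\le d^{-dr/4}\le R^{-(\log d)/16}.$$

Lemma 1 completes the proof. □

**Comments:**

1. If $\log R\ge n^\epsilon$ for a fixed $\epsilon>0$, then $\log d=\Omega_\epsilon(\log(2+n/\log R))$. In this part of the range of Theorem 4, the least value of $\Gamma(f)$ among functions of sign-rank at most $R$ under every partition is therefore $R^{-\Theta_\epsilon(\log(2+n/\log R))}$ for large $n$. For $n/4096\le\log R\le n$, the example with $\log R=n/4096$ gives the same conclusion.

2. For $R=n$, Theorems 3 and 4 place this least value between $n^{-O(\log n)}$ and $n^{-\Omega(\log\log n)}$. We leave this gap open.

3. We do not know whether the functions in Theorem 4 have depth-two circuits with $SW\le R^{O(1)}$. It remains possible that a bound polynomial in $nR$ holds in the second case of Theorem 3. By Theorem 4, a proof would have to use more than sign-rank under partitions.
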